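# Superaccelerated Cyclic Coordinate Dual Averaging with Triangular Preconditioning for Composite Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of cyclic block coordinate methods mostly bounds how much they lose against full gradient methods. We show that in composite convex optimization the cyclic order can instead give polynomial speedups. A cycle of block proximal steps can implement a nondiagonal preconditioner, which simultaneous proximal steps cannot. We propose *Triangular Cyclic cOordinate Dual Averaging* (T-CODA) and prove matching lower bounds for every smoothness matrix and every Mahalanobis geometry. With $m$ blocks, the cyclic complexity is determined by a maximum over the $m$ suffixes of the block order. The complexity of full-vector methods is determined by the same maximum over all $2^m$ subsets. Under a condition satisfied by lattice energies, a sparse version of T-CODA converges at the rate $O(1/k^4)$ for an arbitrary separable nonsmooth term, and needs $O(\kappa^{1/4}\log(1/\epsilon))$ cycles when the condition number is $\kappa$. On these problems, all full-vector methods and the standard randomized coordinate methods need $\Omega(\sqrt\kappa)$ passes in the worst case.

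## 1 Introduction

Cyclic block coordinate methods update the blocks of variables one after another in a fixed order. They suit objectives that combine a smooth function with a separable nonsmooth one, and they underlie widely used solvers such as GLMNet (Friedman et al., 2010).

Their guarantees give little reason to prefer them. The bounds of Beck and Tetruashvili (2013) are worse than those of full gradient methods by a power of the number of blocks $m$, and plain cyclic descent does suffer such a loss (Sun and Ye, 2016). Building on Song and Diakonikolas (2021), Lin, Song, and Diakonikolas (2023) introduced the accelerated method A-CODER, which reduces the worst-case loss to $m^{1/4}$. Their Lemma 1 shows, however, that their Lipschitz constant is never smaller than the usual one. So their guarantee can approach that of FISTA (Beck and Teboulle, 2009) but cannot improve on it.

Numerical linear algebra suggests that more is possible. Symmetric over-relaxation with Chebyshev acceleration solves the discrete Poisson equation in $O(\kappa^{1/4}\log(1/\epsilon))$ sweeps (Young, 1971; Axelsson, 1972). That argument is spectral and breaks down when constraints or an $\ell_1$ penalty are added. Nor can the preconditioner simply be passed to FISTA, since a separable function has no cheap proximal operator in a general nondiagonal metric.

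This paper determines when the cyclic order helps in composite optimization, and by how much.

### 1.1 Contributions

We consider
$$\min_{x\in\mathbb R^d}\ \bar f(x)=f(x)+g(x),\tag{P}$$
where $f$ is convex and smooth with respect to a matrix $Q$, and $g$ is convex and block separable. Distances are measured by a second matrix $N$.

**Optimal complexity.** For a set of blocks $J$, let $u_J$ be the vector $u$ with its entries outside $J$ set to zero. Define
$$L_J=\max_{u\ne0}\frac{\|u_J\|_Q^2}{\|u\|_N^2},\qquad L_{\rm cyc}=\max_{j\in[m]}L_{\{j,\dots,m\}},\qquad L_{\rm full}=\max_{J\subseteq[m]}L_J.\tag{1}$$
T-CODA uses one gradient and one pass of block proximal steps per cycle. Its error after $k$ cycles is at most $2L_{\rm cyc}\|x_0-x^*\|_N^2/k^2$. If $f$ is $\gamma$-strongly convex in $\|\cdot\|_N$, it needs $O(\sqrt{L_{\rm cyc}/\gamma}\,\log(1/\epsilon))$ cycles.

Both bounds are optimal for this oracle up to absolute constants, for every $Q$ and $N$. For methods that take all proximal steps simultaneously, the optimal bounds are the same with $L_{\rm full}$ in place of $L_{\rm cyc}$.

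**An $O(1/k^4)$ rate.** When the triangular part of $Q$ is bounded relative to $Q$ and the curvature of $f$ is comparable to $Q$, an explicit sparse version of T-CODA has error $O(\|x_0-x^*\|^2/k^4)$. The function $f$ need not be quadratic, and every block may be nonsmooth.

**Separations.** For quadratic $f$ and arbitrary separable $g$, the optimal numbers of passes are as follows, up to the factor $\log(1/\epsilon)$.

| Hessian of $f$ | Cyclic methods | Full-vector methods |
|---|---|---|
| Lattice Laplacian | $\Theta(\kappa^{1/4})$ | $\Theta(\kappa^{1/2})$ |
| Fractional Laplacian of order $\alpha\in(0,1)$ | $O_\alpha(1)$ | $\Omega(m^{\alpha/2})$ |

These lower bounds allow unlimited access to $f$, so they also cover Douglas–Rachford splitting and ADMM. On the path, no adaptive or random order improves on the cyclic one, and the standard randomized coordinate methods need $\Omega(\sqrt\kappa)$ epochs.

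The upper bounds rest on two facts. First, a cycle that corrects the block gradients with a suitable triangular matrix yields a gradient mapping for the metric $N$. Second, finding that matrix is a banded positive semidefinite completion problem, whose solvability is decided exactly by $L_{\rm cyc}$.

### 1.2 Further Discussion of Related Work

The Mahalanobis viewpoint, the truncation of matrices to suffixes, and cyclic dual averaging with corrected block gradients come from Song and Diakonikolas (2021) and Lin et al. (2023). Other recent work treats performance estimation (Kamri et al., 2025), adaptive step sizes (Wei et al., 2026), and random permutations (Li and Sun, 2026). Gürbüzbalaban et al. (2017) show that plain cyclic descent beats plain randomized descent on a class of unconstrained quadratics.

The matrix inequality in Assumption 3 is the classical condition of the alternating-triangular method (Samarskii and Nikolaev, 1989), and the $\kappa^{1/4}$ rate is known for linear systems. Projected over-relaxation goes back to Cryer (1971). Gauss–Seidel sweeps have been accelerated as variable-metric steps for two blocks (Chambolle and Pock, 2015), and for many blocks when only one is nonsmooth (Li, Sun, and Toh, 2019). Triangular resolvents followed by a correction appear, without acceleration, in He et al. (2012), Latafat and Patrinos (2017), and Giselsson (2021). We know of no earlier $O(1/k^4)$ or $\kappa^{1/4}$ guarantee for a coordinate method with general separable $g$.

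Several tools are borrowed:

- Lemma 2 uses band completion (Dym and Gohberg, 1981; Grone et al., 1984). It is a relative of the distance formula of Arveson (1975) and the two-weight theorem of Cotlar and Sadosky (1979).
- Lemma 3 uses estimate sequences (Nesterov, 2004).
- Lemma 4 is a version of the rescaling theorem of Tselishchev (2025).
- The lower bound uses Nesterov's chain and the random hiding technique of Woodworth and Srebro (2016).
- The fractional example is the conditional basis of Babenko (1948), analyzed as in Helson and Szegő (1960).

### 1.3 Outline of the Paper

Section 2 states the assumptions and oracle models. Section 3 presents T-CODA and its optimality. Section 4 gives the sparse version, and Section 5 gives the separations and discusses limitations. Proofs are in Appendices A–C.

## 2 Notation and Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\bar J=[m]\setminus J$. A vector $x\in\mathbb R^d$ consists of blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^n$. Matrices are $m\times m$ and act blockwise, so that $\|x\|_M^2=\sum_{i,j}M_{ij}\langle x^{(i)},x^{(j)}\rangle$. In the coordinate case $n=1$, they are arbitrary $d\times d$ matrices.

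The matrix $(Q)_{\ge j}$ is $Q$ with its first $j-1$ rows and columns set to zero. Thus, for $N\succ0$, the constant $L_{\rm cyc}$ is the least $L$ such that $(Q)_{\ge j}\preceq LN$ for all $j$.

**Problem definition.** We study (P) under two assumptions.

**Assumption 1.** $g(x)=\sum_jg^j(x^{(j)})$, where each $g^j$ is proper, closed, and convex, and is accessed through $\mathrm{prox}_{\tau g^j}(s)=\arg\min_{s'}\{\tau g^j(s')+\frac12\|s'-s\|^2\}$.

**Assumption 2.** $f$ is differentiable, and there are known matrices $0\preceq\Sigma\preceq Q$, with all $Q_{jj}>0$, such that for all $x,y$,
$$\tfrac12\|y-x\|_\Sigma^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|_Q^2 .$$

**Oracle models.** In each iteration, a method first evaluates $f$ and $\nabla f$ at one point.

- A *cyclic method* then calls the proximal operators of $g^1,\dots,g^m$ in order. Each argument and step size may depend on all earlier answers.
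- A *full-vector method* submits all $m$ arguments and step sizes at once.

Both kinds may be randomized and may do unlimited computation between calls. No span condition is imposed.

## 3 Triangular Cyclic Algorithm

Let $P$ be lower triangular with positive diagonal. The *$P$-cycle* from $x$ computes, for $j=1,\dots,m$,
$$q^{(j)}=\nabla^{(j)}f(x)+\sum_{i<j}P_{ji}\big(y^{(i)}-x^{(i)}\big),\qquad y^{(j)}=\mathrm{prox}_{g^j/P_{jj}}\Big(x^{(j)}-\frac{q^{(j)}}{P_{jj}}\Big).\tag{2}$$
We call such a matrix $P$ *admissible for* $N\succ0$ if
$$P+P^\top-Q\succeq P^\top N^{-1}P.\tag{3}$$
An admissible cycle satisfies the same basic inequality as an exact proximal gradient step in the metric $N$, although it does not compute that step.

**Lemma 1.** *Let $P$ be admissible for $N$, let $y$ be given by (2), and put $r=P(x-y)$. Then for all $u$,*
$$\bar f(u)\ge\bar f(y)+\langle r,u-x\rangle+\tfrac12\|r\|_{N^{-1}}^2+\tfrac12\|u-x\|_\Sigma^2 .$$

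The next lemma identifies the metrics that can be obtained this way.

**Lemma 2.** *An admissible matrix for $N$ exists if and only if $(Q)_{\ge j}\preceq N$ for all $j\in[m]$. It can be computed from $Q$ and $N$ by solving $m$ linear systems of order $m-1$.*

Algorithm 1 combines these cycles with accelerated dual averaging.

> **Algorithm 1: Triangular Cyclic cOordinate Dual Averaging (T-CODA)**
>
> **Input:** $x_0$, numbers $a_k>0$, matrices $M_k\succ0$, lower triangular matrices $P_k$.
>
> **Initialization:** $y_0=v_0=x_0$, $z_0=M_0x_0$, $A_0=0$.
>
> **For** $k=1,2,\dots$:
> 1. $A_k=A_{k-1}+a_k$ and $x_k=(A_{k-1}y_{k-1}+a_kv_{k-1})/A_k$.
> 2. Obtain $y_k$ by the $P_k$-cycle (2) from $x_k$.
> 3. $z_k=z_{k-1}-a_kP_k(x_k-y_k)+(M_k-M_{k-1})x_k$.
> 4. $v_k=M_k^{-1}z_k$.

**Lemma 3.** *Suppose that for every $k\ge1$ we have $0\preceq M_k-M_{k-1}\preceq a_k\Sigma$, and that $P_k$ is admissible for $N_k=(A_k/a_k^2)M_{k-1}$. Then for all $k\ge1$ and $u\in\mathrm{dom}(g)$,*
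$$A_k\big(\bar f(y_k)-\bar f(u)\big)\le\tfrac12\|u-x_0\|_{M_0}^2-\tfrac12\|u-v_k\|_{M_k}^2 .$$

Together, the lemmas give the general convergence result.

**Theorem 1.** *Let $N\succ0$, let $\gamma\ge0$ satisfy $\gamma N\preceq\Sigma$, and let $L\ge L_{\rm cyc}$. There is a matrix $P$ admissible for $LN$. Run Algorithm 1 with any such $P_k=P$, with $M_k=(1+\gamma A_k)N$, and with $La_k^2=A_k(1+\gamma A_{k-1})$. Then for all $k\ge1$ and $u\in\mathrm{dom}(g)$,*
$$\bar f(y_k)-\bar f(u)\le\frac{\|u-x_0\|_N^2}{2A_k},\qquad A_k\ge\max\Big\{\frac{k^2}{4L},\ \Big(1+\sqrt{\frac\gamma L}\Big)A_{k-1}\Big\}.$$

**Full-vector counterpart.** Suppose $D$ is diagonal and $Q\preceq D\preceq LN$. Then $D$ is admissible for $LN$, because $2D-Q\succeq D\succeq D(LN)^{-1}D$. With $P=D$, Algorithm 1 is a full-vector method. Its best possible constant is comparable to $L_{\rm full}$.

**Lemma 4.** *The least $L$ for which a diagonal $D$ satisfies $Q\preceq D\preceq LN$ lies in $[L_{\rm full},\pi^2L_{\rm full}]$.*

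**Optimality.** Neither guarantee can be improved by more than constants.

**Theorem 2.** *Fix $Q$, $N\succ0$, $\gamma\ge0$ with $\Sigma=\gamma N\preceq Q$, and $k\ge1$. Let $L=L_{\rm cyc}$ for cyclic methods and $L=L_{\rm full}$ for full-vector methods. For large enough $n$, there is a distribution over instances satisfying Assumptions 1 and 2, with minimizers $x^*\neq0$, such that the output $y$ of any method after $k$ iterations satisfies, with probability at least $3/4$,*
$$\bar f(y)-\bar f(x^*)\ge\begin{cases}\dfrac{L\|x^*\|_N^2}{45(k+1)^2}&\text{if }\gamma=0,\\[3mm]\dfrac\gamma4\Big(1-\sqrt{2\gamma/L}\Big)^{6k+4}\|x^*\|_N^2&\text{if }0<2\gamma<L.\end{cases}$$
*If $\Sigma=Q$, then $f=\frac12\|\cdot\|_Q^2$ in every instance, so the bound holds with unlimited access to $f$.*

So an optimal full-vector method is no better than acceleration with the best diagonal preconditioner, while a cyclic method can exploit the best triangular one.

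## 4 Over-Relaxed T-CODA

The matrix from Lemma 2 may be dense. We now give a version whose matrices inherit the sparsity of $Q$. Write $Q=B+B^\top$, where $B$ is the strictly lower triangular part of $Q$ plus half of its diagonal.

**Assumption 3.** There are $\Delta>0$ and $\sigma\in(0,1]$ such that $BB^\top\preceq\Delta Q$ and $\Sigma=\sigma Q$.

The matrix inequality is equivalent to $\|\Delta I-B\|\le\Delta$. It holds with $\Delta=\max_jQ_{jj}/2$ whenever
$$\sum_{i<j}|Q_{ji}|\le\tfrac12Q_{jj}\quad\text{and}\quad\sum_{i>j}|Q_{ji}|\le\tfrac12Q_{jj}\qquad\text{for all }j,$$
since then all absolute row and column sums of $\Delta I-B$ are at most $\Delta$.

For example, place the blocks on the lattice $[\ell]^p$ in lexicographic order, with fixed values on the surrounding boundary. Let
$$f(x)=\sum_{\text{edges }\{i,j\}}\phi_{ij}(x^{(i)}-x^{(j)}),$$
where each $\phi_{ij}$ is $1$-smooth and $\sigma$-strongly convex. Assumption 3 then holds with $Q$ the Dirichlet Laplacian and $\Delta=p$. Different choices of $g$ give obstacle problems, constrained trajectory smoothing, and regression models that vary smoothly in space or time.

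**Theorem 3.** *Under Assumptions 1–3, run Algorithm 1 with*
$$\tau_k=\frac{\sqrt{1+\sigma\Delta A_k}-1/2}{\Delta},\qquad a_k^2=2\tau_{k-1}A_k,$$
$$P_k=B+\frac1{\tau_{k-1}}I,\qquad M_k=(I+\tau_kB)(I+\tau_kB)^\top .$$
*Then for all $k\ge1$ and $u\in\mathrm{dom}(g)$,*
$$\bar f(y_k)-\bar f(u)\le\frac{512\,\Delta\,\|u-x_0\|^2}{\sigma\,(k+3)^4}.$$
*Suppose also that $\bar f(x)-\min\bar f\ge\frac\mu2\mathrm{dist}^2(x,X^*)$, where $X^*$ is the solution set. Then restarting every $\lceil7(\Delta/(\sigma\mu))^{1/4}\rceil$ cycles at least halves the squared distance to $X^*$ at each restart.*

A cycle costs one gradient, $m$ proximal steps, and a constant number of sparse triangular products and solves. If $f$ is quadratic with Hessian $Q$, then $q^{(j)}$ in (2) is the block gradient at the current intermediate point. Step 2 is then proximal coordinate descent with a relaxation parameter tending to $2$. The backward substitution in Step 4 does not involve $g$, which keeps the metric independent of the active constraints.

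**Comparison with A-CODER.** Let $n=1$ and let $f$ be quadratic with Hessian $Q\succeq\mu I$. Assumption 3 then always holds with $\sigma=1$ and $\Delta=\|Q^{-1/2}B\|^2\le\|B\|^2/\mu$.

Let $U$ and $U_0$ be the upper triangular parts of $Q$ with and without the diagonal. The constant $L_A$ of Lin et al. (2023) satisfies $L_A^2\ge2\|U^\top U+U_0^\top U_0\|\ge4\|B\|^2$, since $B^\top=(U+U_0)/2$. Hence $(\Delta/\mu)^{1/4}\le\sqrt{L_A/\mu}$. In this setting our factor is never larger than theirs, and on lattices it is of the order of its square root.

## 5 Separations and Discussion

In this section $f=\frac12\|\cdot\|_Q^2$, $\Sigma=N=Q$, $\gamma=1$, and $x_0=0$. Linear terms are absorbed into $g$, and $\kappa$ is the condition number of $Q$. Complexity means the worst-case cost, over $g$ and $n$, of achieving $\mathbb E[\bar f(y)-\bar f(x^*)]\le\epsilon\|x^*\|_Q^2$. We take $m$ large and $\epsilon$ below an absolute constant.

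A *local randomized method* keeps a state at each block $j$, which it may update at any time using $Q$ and $g^j$. At each step, one block is drawn independently from a distribution depending only on $Q$, and reads the states of its neighbors in the graph of $Q$. The output $y^{(j)}$ is a function of the state of block $j$. RCDM and ACDM (Nesterov, 2012) and APCG (Lin, Lu, and Xiao, 2015) have this form. The method of Theorem 3 uses the same local operations in a deterministic order.

**Theorem 4.**

*(a) For the Dirichlet Laplacian of $[\ell]^p$ with $p$ fixed, $L_{\rm cyc}=\Theta(\sqrt\kappa)$ and $L_{\rm full}=\Theta(\kappa)$. The optimal number of iterations is therefore $\Theta(\kappa^{1/4}\log\frac1\epsilon)$ for cyclic methods and $\Theta(\kappa^{1/2}\log\frac1\epsilon)$ for full-vector methods.*

*(b) On the path ($p=1$), every method needs $\Omega(m\kappa^{1/4}\log\frac1\epsilon)$ block proximal calls, whatever adaptive or random order it uses.*

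*(c) On the path with $4\mid m$, every local randomized method has an instance on which $\mathbb E\|y-x^*\|^2\ge\|x^*\|^2/16$ after any $T\le m^2/32$ steps. This amounts to $\Theta(\sqrt\kappa)$ epochs.*

*(d) For the Toeplitz matrix $Q$ with symbol $|1-e^{\mathrm i\theta}|^\alpha$, where $0<\alpha<1$,*
$$L_{\rm cyc}\le\frac1{\cos^2(\alpha\pi/2)},\qquad L_{\rm full}\ge\frac14\Big(\frac{m+1}\pi\Big)^\alpha .$$

The exponent in Theorem 3 is also optimal. On the path, $\|x^*\|_Q^2\ge4\|x^*\|^2/(m+1)^2$. Taking $m$ to be a large multiple of $k^2$ in Theorem 2 gives error $\Omega(\|x^*\|^2/k^4)$ for cyclic methods. Taking $m$ to be a large multiple of $k$ gives $\Omega(\|x^*\|^2/k^2)$ for full-vector methods.

The results have the following limits.

- T-CODA needs $Q$ and the lower curvature bound. The gain comes from structure: for $N=I$, we have $L_{\rm cyc}=L_{\rm full}=\|Q\|$.
- Theorem 2 uses high-dimensional blocks. When $\Sigma\ne Q$, it does not cover methods that evaluate block gradients at $m$ different points per cycle. Theorem 4(a), (b), and (d) have no such restriction on gradients.
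- Part (c) does not cover nonlocal randomized methods, such as dual coordinate methods that use $Q^{-1}$.
- Multilevel solvers can be faster on particular lattice problems, such as the scalar obstacle problem (Tai, 2003). We report no numerical experiments.

Two questions remain open: whether $P$ can be learned during the run, and how to find a block order that approximately minimizes $L_{\rm cyc}$.

## A Omitted Proofs for T-CODA

### Proof of Lemma 1

The optimality conditions of the proximal steps in (2) say that $r-\nabla f(x)\in\partial g(y)$. Hence
$$g(u)\ge g(y)+\langle r-\nabla f(x),u-y\rangle .$$
Put $h=x-y$. The two inequalities of Assumption 2 give
$$f(u)\ge f(y)+\langle\nabla f(x),u-y\rangle-\tfrac12\|h\|_Q^2+\tfrac12\|u-x\|_\Sigma^2 .$$
Add these and write $\langle r,u-y\rangle=\langle r,u-x\rangle+\langle Ph,h\rangle$. By (3), $\langle Ph,h\rangle-\frac12\|h\|_Q^2\ge\frac12\|r\|_{N^{-1}}^2$. ∎

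### Proof of Lemma 2

For $h,s\in\mathbb R^m$, define
$$\Phi(h,s)=\|h+s\|_N^2-\|h\|_Q^2-2\langle s,Ph\rangle .$$
Its minimum over $s$ is $2\langle h,Ph\rangle-\|h\|_Q^2-\|Ph\|_{N^{-1}}^2$. So (3) is equivalent to $\Phi\ge0$.

*Necessity.* Split any $u$ as $h+s$, with $h$ supported on $\{j,\dots,m\}$ and $s$ on $\{1,\dots,j-1\}$. Since $P$ is lower triangular, $\langle s,Ph\rangle=0$. Thus $\Phi\ge0$ gives $(Q)_{\ge j}\preceq N$.

*Sufficiency.* Let $\Gamma$ be the $2m\times2m$ matrix of the form $\|h+s\|_N^2-\|h\|_Q^2$, with the variables ordered as $(h_1,\dots,h_m,s_1,\dots,s_m)$. Any window of $m$ consecutive variables has the form $(h_j,\dots,h_m,s_1,\dots,s_{j-1})$ for some $j\in[m+1]$. The corresponding principal submatrix of $\Gamma$ is a symmetric permutation of $N-(Q)_{\ge j}$, where $(Q)_{\ge m+1}=0$. So every window is positive semidefinite.

We construct vectors $\xi_1,\dots,\xi_{2m}$ such that $\langle\xi_t,\xi_{t'}\rangle=\Gamma_{tt'}$ whenever $|t-t'|<m$. The first $m$ are Gram vectors of the first window. For $t>m$, write the window ending at $t$ as
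$$\begin{pmatrix}G&b\\b^\top&c\end{pmatrix}\succeq0 .$$
Here $G$ is the Gram matrix of the $m-1$ preceding vectors. Positive semidefiniteness gives $b\in\mathrm{range}(G)$ and $c\ge b^\top G^+b$. Let $\xi_t$ be the combination of those vectors with coefficients $G^+b$, plus a new orthogonal vector of squared length $c-b^\top G^+b$. It has the required inner products.

Now set $P_{ij}=N_{ij}-\langle\xi_{m+i},\xi_j\rangle$. If $i<j$, then $m+i-j<m$, so $P_{ij}=0$. Moreover,
$$\Phi(h,s)=\Big\|\sum_jh_j\xi_j+\sum_is_i\xi_{m+i}\Big\|^2\ge0 .$$
Thus (3) holds, and its diagonal entries give $2P_{jj}\ge Q_{jj}>0$. ∎

### Proof of Lemma 3

Let $r_k=P_k(x_k-y_k)$. Define $\psi_0(u)=\frac12\|u-x_0\|_{M_0}^2$ and
$$\psi_k(u)=\psi_{k-1}(u)+a_k\Big(\bar f(y_k)+\langle r_k,u-x_k\rangle+\tfrac12\|r_k\|_{N_k^{-1}}^2\Big)+\tfrac12\|u-x_k\|_{M_k-M_{k-1}}^2 .$$
Lemma 1 and $M_k-M_{k-1}\preceq a_k\Sigma$ give $\psi_k\le\psi_0+A_k\bar f$. Also $\nabla\psi_k(u)=M_ku-z_k$, so
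$$\psi_k(u)=\min\psi_k+\tfrac12\|u-v_k\|_{M_k}^2 .$$
It therefore suffices to prove $\min\psi_k\ge A_k\bar f(y_k)$, where the right side is read as $0$ for $k=0$.

Assume this for $k-1$. If $k\ge2$, bound $\bar f(y_{k-1})$ from below by Lemma 1 for cycle $k$. Dropping the nonnegative terms in $\Sigma$ and $M_k-M_{k-1}$, we obtain
$$\psi_k(u)\ge A_k\bar f(y_k)+\tfrac{A_k}2\|r_k\|_{N_k^{-1}}^2+\langle r_k,A_{k-1}y_{k-1}+a_ku-A_kx_k\rangle+\tfrac12\|u-v_{k-1}\|_{M_{k-1}}^2 .$$
The inner product equals $a_k\langle r_k,u-v_{k-1}\rangle$, and $A_kN_k^{-1}=a_k^2M_{k-1}^{-1}$. So the last three terms sum to $\frac12\|u-v_{k-1}+a_kM_{k-1}^{-1}r_k\|_{M_{k-1}}^2\ge0$. ∎

### Proof of Theorem 1

Lemma 2 provides $P$. The parameters give $N_k=LN$ and $M_k-M_{k-1}=\gamma a_kN\preceq a_k\Sigma$, so Lemma 3 applies.

From $La_k^2\ge A_k$ we get $\sqrt{A_k}-\sqrt{A_{k-1}}\ge a_k/(2\sqrt{A_k})\ge1/(2\sqrt L)$. From $La_k^2\ge\gamma A_{k-1}^2$ we get the geometric growth. ∎

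### Proof of Lemma 4

If $Q\preceq D\preceq LN$, then $\|u_J\|_Q^2\le\|u_J\|_D^2\le\|u\|_D^2\le L\|u\|_N^2$. This proves the lower bound.

The semidefinite program defining the least $L$ is strictly feasible. By duality, its value is the supremum of $\mathrm{tr}(QX)$ over $X,Y\succeq0$ with equal diagonals and $\mathrm{tr}(NY)=1$. Fix such a pair, and draw independent Gaussian vectors $x\sim\mathcal N(0,X)$ and $y\sim\mathcal N(0,Y)$. With $J=\{j:(Qx)_jy_j\ge0\}$,
$$\sum_j|(Qx)_j|\,|y_j|=\langle Qx,y_J-y_{\bar J}\rangle\le2\sqrt{L_{\rm full}}\,\|x\|_Q\|y\|_N .$$
The left side has expectation $\frac2\pi\sum_j(X_{jj}\,\mathbb E(Qx)_j^2)^{1/2}$, which is at least $\frac2\pi\mathrm{tr}(QX)$ by Cauchy–Schwarz. The right side has expectation at most $2\sqrt{L_{\rm full}\,\mathrm{tr}(QX)}$. Hence $\mathrm{tr}(QX)\le\pi^2L_{\rm full}$. ∎

## B Omitted Proof of the Lower Bound

This appendix proves Theorem 2.

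**The instances.** Let $J$ attain $L$ in (1), so that $J$ is a suffix in the cyclic case. Choose $u\in\mathbb R^m$ with $\|u\|_N=1$ and $\|u_J\|_Q^2=L$. Put $Q'=Q-\gamma N$ and $w=Q'u_J/\|u_J\|_{Q'}$, with $w=0$ if the denominator vanishes. Then
$$ww^\top\preceq Q',\qquad\langle w,u_J\rangle^2+\gamma\|u_J\|_N^2=L.\tag{4}$$

Let $K$ be the even number in $\{3k+1,3k+2\}$. We will choose $c\in\mathbb R^m$, an integer $T\ge K$, a small $\delta>0$, a large $R$, and a large $n$, in that order. Let $e_0,\dots,e_T$ be a uniformly random orthonormal system in $\mathbb R^n$.

For $t\in[T]$, *slab $t$* is the set $\{s:|\langle e_t-e_{t-1},s\rangle|\le\delta\}$. Let $C_{\rm odd}$ and $C_{\rm even}$ be the intersections of the ball $\{\|s\|\le R\}$ with the odd and the even slabs, respectively.

For $j\in J$, let $g^j$ be the indicator of $\{s\in C_{\rm odd}:\langle e_0,s\rangle=c_j\}$. For $j\in\bar J$, use $C_{\rm even}$ instead. With $s(x)=\sum_jw_jx^{(j)}$, let
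$$f(x)=\tfrac\gamma2\|x\|_N^2+\tfrac14\mathrm{dist}^2(s(x),C_{\rm odd})+\tfrac14\mathrm{dist}^2(s(x),C_{\rm even}).$$
Half the squared distance to a convex set is convex and $1$-smooth, so (4) gives Assumption 2. If $\Sigma=Q$, then $w=0$ and $f=\frac12\|\cdot\|_Q^2$.

For a point $x$, write $X_t=(\langle e_t,x^{(j)}\rangle)_{j\in[m]}$, and define $Y_t$ from $y$ in the same way. Note that $\|x\|_N^2\ge\sum_t\|X_t\|_N^2$.

**Step 1: late directions stay hidden.** We claim that, for large $n$, with probability at least $3/4$,
$$y\notin\mathrm{dom}(g)\qquad\text{or}\qquad\|Y_t\|_\infty\le\delta\ \text{ for all }K\le t\le T.\tag{5}$$

Every oracle answer is determined by projections onto sets built from slabs of a single parity. Assign a phase to each projection as follows. Start in phase $0$, and increase the phase by one whenever the parity of the next set differs from the parity of the current phase. Among simultaneous projections, list those of the current parity first.

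An evaluation of $f$ and $\nabla f$ then adds at most one phase, and so does a full-vector proximal call. A cyclic pass adds at most two, because $J$ is a suffix. All phases are therefore at most $3k<K$.

Consider a modified run in which every projection in phase $t$ ignores the slabs with index above $t$. Its result $s$ has norm at most $R$ and depends only on $e_0,\dots,e_t$ and the random seed. Given these, each $e_{t'}$ with $t'>t$ is a uniform unit vector in a subspace of dimension at least $n-T$. Thus $\mathbb E\langle e_{t'},s\rangle^2\le R^2/(n-T)$. The same bound applies to each output block of norm at most $R$, for $t'\ge K$.

The number of these inner products does not depend on $n$. For large $n$, Markov's inequality and a union bound show that all are at most $\delta/2$ in absolute value with probability at least $3/4$.

A slab ignored in phase $t$ has index at least $t+2$, so it involves only vectors $e_{t'}$ with $t'>t$. On the event above, each modified projection therefore lies in the true set and equals the true projection. By induction the two runs coincide, which proves (5).

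If $y\notin\mathrm{dom}(g)$, the gap is infinite. Below we assume that $y\in\mathrm{dom}(g)$ and that (5) holds.

**Step 2: the case $\gamma=0$.** Take $c=u$ and $T=K$. For large $R$, the point with blocks $x^{*(j)}=u_j\sum_{t=0}^Ke_t$ has $\bar f(x^*)=0$. It is a minimizer, and $\|x^*\|_N^2=K+1$.

Put $\beta_t=\langle w_J,Y_t\rangle$. Then $\beta_0=\sqrt L$ and $\beta_K=O(\delta)$, where the constants in $O(\delta)$ depend only on $w$ and $K$. Since $y$ is feasible,
$$\beta_t-\beta_{t-1}=\begin{cases}O(\delta)&t\text{ odd},\\ \langle w,Y_t-Y_{t-1}\rangle+O(\delta)&t\text{ even}.\end{cases}$$
So the $K/2$ numbers $|\langle w,Y_t-Y_{t-1}\rangle|$ with $t$ even sum to at least $\sqrt L-O(\delta)$. The vectors $(e_t-e_{t-1})/\sqrt2$ with $t$ even are orthonormal. By Cauchy–Schwarz, for small $\delta$,
$$\bar f(y)\ge\frac18\sum_{t\text{ even}}\big(|\langle w,Y_t-Y_{t-1}\rangle|-\delta\big)_+^2\ge\frac{(\sqrt L-O(\delta))^2}{4K}\ge\frac L{5K}.$$
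The first bound follows because $K(K+1)\le9(k+1)^2$.

**Step 3: a limiting problem for $\gamma>0$.** Consider minimizing
$$F(X)=\frac\gamma2\sum_{t\ge0}\|X_t\|_N^2+\frac18\sum_{t\ge1}\langle w,X_t-X_{t-1}\rangle^2$$
over square-summable sequences with $X_0=c$, such that $X_t-X_{t-1}$ vanishes on $J$ for odd $t$ and on $\bar J$ for even $t$.

Let $J_t=J$ for odd $t$ and $J_t=\bar J$ for even $t$. The feasible sequences are exactly $X_t=\zeta_t+\zeta_{t+1}$, where $\zeta_t$ is supported on $J_t$ and $\zeta_0+\zeta_1=c$. The optimality conditions are
$$\Big[\gamma N(\zeta_{t-1}+2\zeta_t+\zeta_{t+1})+\tfrac14ww^\top(2\zeta_t-\zeta_{t-2}-\zeta_{t+2})\Big]_{J_t}=0,\qquad t\ge2 .$$

We look for a solution $\zeta_t=\rho^tb_{J_t}$ with $\rho\in(0,1)$ and $b\in\mathbb R^m$. Put $\eta=(1-\rho)^2/\rho$, so that $\rho+\rho^{-1}=2+\eta$ and $\rho^2+\rho^{-2}-2=\eta(\eta+4)$. The conditions become $W(\eta)b=0$, where $W(\eta)$ is the symmetric matrix with
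$$b^\top W(\eta)b=\gamma(2+\eta)\|b\|_N^2-\sum_{S\in\{J,\bar J\}}\Big(\gamma\eta\|b_S\|_N^2+\frac{\eta(\eta+4)}4\langle w,b_S\rangle^2\Big).$$
We have $W(0)=2\gamma N\succ0$, while (4) gives $u^\top W(\eta)u\le\gamma(2+\eta)-\eta L$. By continuity of the smallest eigenvalue, $W(\eta)$ is singular for some $0<\eta\le2\gamma/(L-\gamma)$.

Let $\omega=\sqrt{2\gamma/L}<1$. Then $\eta\le\omega^2/(1-\omega^2/2)\le\omega^2/(1-\omega)$. Since $(1-\rho)^2/\rho$ is decreasing on $(0,1)$, the corresponding $\rho$ satisfies $\rho\ge1-\omega$.

Take a nonzero $b\in\ker W(\eta)$ and set $c=b_{\bar J}+\rho b_J$. The minimizer $X^\infty$ of $F$ is then nonzero and satisfies $X^\infty_{t+2}=\rho^2X^\infty_t$. As $K$ is even,
$$\sum_{t\ge K}\|X_t^\infty\|_N^2=\rho^{2K}\sum_{t\ge0}\|X_t^\infty\|_N^2.\tag{6}$$

**Step 4: return to the finite instance.** First remove the balls by taking $R=\infty$. The blocks of the unique minimizer then lie in the span of $e_0,\dots,e_T$, and its coordinates $(X_t^*)_{t\le T}$ do not depend on $n$.

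For $\delta=0$, this problem is the limiting problem truncated at $T$. The truncation of $X^\infty$ satisfies its optimality conditions up to a boundary residual $O(\rho^T)$. By strong convexity, it is within $O(\rho^T)$ of $X^*$.

For fixed $T$, the minimizer is continuous as $\delta\downarrow0$. Indeed, the optimal values are at most the value at $\delta=0$, so the minimizers are bounded, and every limit point is feasible and optimal at $\delta=0$.

Restoring the balls can only increase $\bar f$. For large $R$ it leaves the value at $x^*$ unchanged, so $x^*$ remains the minimizer.

Choose $T$ large and then $\delta$ small. Strong convexity, (5), and (6) give
$$\bar f(y)-\bar f(x^*)\ge\frac\gamma2\sum_{t=K}^T\|Y_t-X_t^*\|_N^2\ge\frac\gamma4\rho^{2K}\|x^*\|_N^2 .$$
Since $2K\le6k+4$ and $\rho\ge1-\sqrt{2\gamma/L}$, the second bound follows. ∎

## C Omitted Proofs for Over-Relaxed T-CODA and the Separations

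### Proof of Theorem 3

We check the hypotheses of Lemma 3. The parameters give
$$N_k=\frac{M_{k-1}}{2\tau_{k-1}}=\frac{\tau_{k-1}}2P_kP_k^\top .$$
Both sides of (3) therefore equal $(2/\tau_{k-1})I$, so $P_k$ is admissible.

Next, $M_k=I+\tau_kQ+\tau_k^2BB^\top$, the sequence $\tau_k$ is increasing, and $\tau_k+\Delta\tau_k^2=\frac3{4\Delta}+\sigma A_k$. Assumption 3 gives
$$0\preceq M_k-M_{k-1}\preceq\big(\tau_k-\tau_{k-1}+\Delta(\tau_k^2-\tau_{k-1}^2)\big)Q=a_k\Sigma .$$
Since $\tau_0=1/(2\Delta)$ and $\|B\|\le2\Delta$, we have $M_0\preceq4I$. Lemma 3 now yields
$$\bar f(y_k)-\bar f(u)\le\frac{2\|u-x_0\|^2}{A_k}.$$

It remains to bound $A_k$. Let $s_k=(\Delta A_k)^{1/4}$, so that $s_1=1$. Because $2\Delta\tau_{k-1}\ge\sqrt{1+\sigma\Delta A_{k-1}}\ge\sqrt\sigma\,s_{k-1}^2$, we have, for $k\ge2$,
$$s_k^4-s_{k-1}^4=\Delta a_k\ge\sigma^{1/4}s_k^2s_{k-1}.$$

If $s_k>2s_{k-1}$, then $s_k-s_{k-1}>1$. Otherwise, apply the inequality $(t+1)(t^2+1)\le4t^2$, valid on $[1,2]$, to $t=s_k/s_{k-1}$. It gives
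$$s_k^4-s_{k-1}^4\le4(s_k-s_{k-1})s_k^2s_{k-1}.$$
In both cases $s_k-s_{k-1}\ge\sigma^{1/4}/4$. Hence $s_k\ge\sigma^{1/4}(k+3)/4$ and $A_k\ge\sigma(k+3)^4/(256\Delta)$, which proves the rate.

Under quadratic growth, the rate implies
$$\mathrm{dist}^2(y_k,X^*)\le\frac{1024\,\Delta}{\sigma\mu k^4}\,\mathrm{dist}^2(x_0,X^*).$$
The restart claim follows from $7^4>2048$. ∎

### Proof of Theorem 4

**(a)** The smallest eigenvalue of $Q$ is $\lambda=4p\sin^2\frac\pi{2(\ell+1)}$, which lies between $4p/(\ell+1)^2$ and $\pi^2p/(\ell+1)^2$. Thus $\kappa=\Theta(\ell^2)$.

As in the previous proof, $B+I/\tau$ is admissible for
$$\frac{I+\tau Q+\tau^2BB^\top}{2\tau}\preceq\Big(\frac1{2\tau\lambda}+\frac12+\frac{\tau p}2\Big)Q .$$
Taking $\tau=(p\lambda)^{-1/2}$ and using the necessity part of Lemma 2 gives $L_{\rm cyc}\le\frac12+\sqrt{p/\lambda}\le1+\ell/2$. Clearly $L_{\rm full}\le\kappa$.

For the lower bounds, let $u$ be the unit eigenvector for $\lambda$, which is a product of sines. Its squared mass on the layer with first coordinate $i$ is $\frac2{\ell+1}\sin^2\frac{\pi i}{\ell+1}$.

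Let $J$ be the suffix starting at layer $\lfloor\ell/2\rfloor+1$. The edges entering this layer give $\|u_J\|_Q^2\ge1/(\ell+1)$, so $L_{\rm cyc}\ge(\ell+1)/(\pi^2p)$.

Now let $J$ be a checkerboard class carrying at least half of the squared mass of $u$. It contains no edge, so $\|u_J\|_Q^2=2p\|u_J\|^2\ge p$. Hence $L_{\rm full}\ge(\ell+1)^2/\pi^2$.

The iteration counts follow from Theorems 1 and 2 and Lemma 4.

**(b)** Suppose a method makes at most $T$ proximal calls. Consider the disjoint pairs $\{j,j+1\}$ with $j$ even and $m/4\le j\le3m/4$. There are $H=\Theta(m)$ of them. Minimizing $\|u\|_Q^2$ over the entries outside such a pair leaves the form
$$(u_j-u_{j+1})^2+\frac{u_j^2}j+\frac{u_{j+1}^2}{m-j}.$$
Testing with $(1,1)$ shows that this two-block form has $L_{\rm cyc}\ge j(m-j)/m\ge3m/16$.

Put $k=\lceil8T/H\rceil$. For each pair, independently draw the two-block instance of Theorem 2 for this form and this $k$. Scale it so that its minimizer has norm one in that form. Give the instance its own group of coordinates in every block, and impose its constraints only at blocks $j$ and $j+1$.

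The resulting path problem splits over the groups. Its optimality gap is at least the sum of the two-block gaps, and $\|x^*\|_Q^2=H$.

At least $H/2$ pairs receive at most $2T/H$ calls in expectation, and hence at most $k$ calls with probability at least $3/4$. Fix such a pair. Simulate the other groups internally, spend one cycle on each call to the pair, and stop if more than $k$ calls are requested. This is a two-block cyclic method, so Theorem 2 applies.

With probability at least $1/2$, the gap of this pair is therefore at least $\frac14(1-4/\sqrt m)^{6k+4}$. Summing over these pairs,
$$\mathbb E[\bar f(y)-\bar f(x^*)]\ge\tfrac1{16}\big(1-4/\sqrt m\big)^{6k+4}\|x^*\|_Q^2 .$$
Accuracy $\epsilon$ requires $k=\Omega(\sqrt m\log\frac1\epsilon)$. Thus $T=\Omega(m^{3/2}\log\frac1\epsilon)$, and $\kappa=\Theta(m^2)$.

**(c)** Take $n=1$, $g^1(s)=\pm s$ with a random sign, and $g^j=0$ for $j>1$. Then $x_j^*=\mp(1-\frac j{m+1})$. The blocks $j>m/2$ carry at least $1/8$ of $\|x^*\|^2$. Their states cannot depend on the sign until the sequence of sampled blocks contains $2,3,\dots,m/2+1$ as a subsequence.

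Call a block *rare* if its sampling probability is at most $4/m$. At least $m/4$ blocks of this subsequence are rare. Match the subsequence greedily. In $T\le m^2/32$ steps, the expected number of rare blocks matched is at most $4T/m\le m/8$.

By Markov's inequality, the subsequence is incomplete with probability at least $1/2$. On that event, the squared error averaged over the sign is at least $\|x^*\|^2/8$. One of the two signs gives the claim.

**(d)** Let $\varphi(\theta)=(1-e^{\mathrm i\theta})^\alpha$, $h=|\varphi|$, and $c=\cos(\alpha\pi/2)$. Put $\hat v(\theta)=\sum_jv_je^{\mathrm ij\theta}$. Then $\|v\|_Q^2=\int h|\hat v|^2$, where the measure on the circle is normalized. Since $|\arg\varphi|\le\alpha\pi/2$, we have $|h-c\varphi|\le\sqrt{1-c^2}\,h$.

Let $a$ be supported on a prefix and $b$ on the complementary suffix. The function $\varphi\,\overline{\hat a}\,\hat b$ has only positive frequencies, so its integral vanishes. Therefore
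$$|\langle a,Qb\rangle|=\Big|\int(h-c\varphi)\,\overline{\hat a}\,\hat b\Big|\le\sqrt{1-c^2}\,\|a\|_Q\|b\|_Q .$$
It follows that $\|a+b\|_Q^2\ge c^2\|b\|_Q^2$, and so $L_{\rm cyc}\le c^{-2}$.

Finally, let $u$ be the unit eigenvector from part (a) for the path. By Jensen's inequality,
$$\|u\|_Q^2\le\Big(\int|1-e^{\mathrm i\theta}|^2|\hat u|^2\Big)^{\alpha/2}\le\Big(\frac\pi{m+1}\Big)^\alpha .$$
Let $J$ be a parity class with $\|u_J\|^2\ge1/2$. Then $|\widehat{u_J}|$ is $\pi$-periodic, and $h(\theta)+h(\theta+\pi)\ge1$ for all $\theta$. Hence $\|u_J\|_Q^2\ge\frac12\|u_J\|^2\ge\frac14$, which gives the bound on $L_{\rm full}$. ∎
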